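# Decentralized Completion of Low-Rank Integer Matrices with Privacy up to the Last Digit

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask how much a network of agents must disclose in order to complete a low-rank matrix exactly, when the malicious agents are passive but have unlimited computing power. Suppose that $D$ is an $N\times P$ integer (or fixed-point) matrix of rank exactly $K$, whose columns are divided among the agents. We compute its public factor one digit at a time in a prime base $q$, starting from the least significant digit. In the resulting deterministic algorithm, D-Lift, all messages are determined by the column space of $D$, the observed positions, and the last digits of the observed entries. This holds for every connected network and every sampling pattern. If $D$ is incoherent modulo $q$, and $K$, $q$ and the incoherence are fixed, D-Lift recovers $D$ in polynomial time from $O((N+P)\log(NP))$ random entries. A randomized variant also hides the positions and last digits of any fixed connected honest group that holds enough incoherent columns. At sampling rate $p$, order $p^{-1}\log(NP)$ columns suffice at exponential cost, and order $p^{-2}\log(NP)$ at polynomial cost. For random binary factors, a lower bound for all algorithms matches the first group size up to a constant. With one column per agent, it also matches the disclosure of D-Lift up to a logarithm.

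**Keywords** Decentralized algorithm · Matrix completion · Privacy-preserving · Hensel lifting

**Mathematics Subject Classification** 15A83 · 68W15 · 94A15

## 1 Introduction

In collaborative filtering and related applications, the columns of a partially observed low-rank matrix belong to different owners. They need each other's data to fill in the missing entries, but do not want to reveal their own. Decentralized algorithms factorize the matrix as $XY$, exchange estimates of the *public matrix* $X$, and keep the columns of the *private matrix* $Y$ with their owners [16,17].

The limit of the exchanged estimates is meant to be public. Their path to the limit, however, depends on $Y$. For their algorithm D-LMaFit, Lin and Ling [16] find the topologies on which a malicious agent cannot invert the linear part of the recursion. They call this weak privacy, and leave open the privacy against an agent that exploits the structure of the problem. This paper considers the question behind theirs: *can a network complete a matrix exactly, without cryptography, so that the path reveals essentially nothing beyond the limit, and on which topologies?*

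### 1.1 Our Contributions

We answer this question for integer matrices of exactly low rank and passive malicious agents. The main idea is to let the iterates converge in the $q$-adic sense. The $k$th iterate is then the limit reduced modulo $q^k$, so the path is a function of the limit. The local residuals that drive the iteration depend on $Y$ only through $Y \bmod q$.

First, we develop D-Lift, which uses no noise, randomness or encryption. An observer of *all* links learns at most the column space, the observed positions and the observed entries modulo $q$ (Theorem 5.3). Under an incoherence condition modulo $q$, recovery is exact and takes polynomial time. For fixed rank, base and incoherence, the number of samples has the same order as without privacy [3]; the constant is exponential in the rank. For example, if $q=2$ and the factors have independent uniform 64-bit entries, the 63 leading bits of all entries of $Y$ are exactly independent of the messages.

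Second, we show that the topology governs the last digit. In a randomized variant, a connected honest group with enough incoherent columns discloses nothing beyond the column space, up to a prescribed statistical error, even if all other agents collude (Theorem 5.5).

Third, we prove limits that apply to all algorithms. For random binary factors of fixed rank, the group size in the second result is optimal up to a constant, although our algorithm attains it only at exponential cost. With one column per agent, the disclosure of D-Lift is optimal up to a logarithm (Corollary 6.2). With one column per agent and rank at least two, exact hiding of the leading digits is impossible for continuous factors (Proposition 6.3). Thus the arithmetic assumption cannot simply be dropped.

### 1.2 Related Work

The guarantees in [9,16,25] state that certain local quantities cannot be determined uniquely. They do not bound what is disclosed. Iterates are known to reveal ratings [4], covariance matrices [11], and the data of distant agents [8], and attacks exist even under local secure aggregation [26]. Differentially private matrix completion [5,12,23] has strong guarantees for real-valued data, but it adds noise and does not recover the matrix exactly. Secure computation is exact, but general protocols need an honest majority [2] or computational assumptions [18]. We know of no earlier exact completion algorithm with near-optimal sampling whose public messages disclose an amount of private information independent of the precision of the data.

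Our tools have known sources. Lifting followed by rational reconstruction is Dixon's method for linear systems [7]; lifting has also been used to save communication [22]. Completion over finite fields is studied in [19]. Our routine for it combines spectral estimation [14] with expander decoding [27]. Secure summation is classical [6], and its use for solving linear systems without an honest majority follows [10]. The lower bound uses the product structure of protocols [1,15], and its first step is a variant of Jayram's inequality [13].

**Notations** For a matrix $X$, $\mathrm{col}(X)$ is its column space, $\|X\|$ its spectral norm, and $\|X\|_{\mathrm F}$ its Frobenius norm. A set of rows or columns used as a subscript selects them. A bar denotes reduction modulo $q$, which is defined for fractions whose denominators are prime to $q$. The weight of a vector is its number of nonzero entries, and distances over $\mathbb F_q$ are Hamming distances.

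## 2 Problem Statement

Let $(\mathcal V,\mathcal E)$ be a connected undirected network of $L$ agents. The matrix $D=[D_1,\cdots,D_L]\in\mathbb Z^{N\times P}$ has rank $K<N$ and entries of absolute value at most $2^b$. Agent $i$ owns the nonempty block $D_i$ and wants to recover it. The owner of column $d_j$ observes it on a set of rows $\omega_j$, and $\Omega$ is the set of all observed positions. We say that $\Omega$ is *random* if it contains each position independently with probability $p$. An agent *publishes* a message by flooding it through the network.

The agents agree on a prime $q$ and on a set $J$ of $n$ columns from which the public matrix will be computed. They may take all columns. The numbers $N,P,K,b,p$ and the number $\gamma$ below are public. For a failure probability $\delta\in(0,1)$, put

$$\ell=\ln\left(16q^KNP/\delta\right),\qquad B=\left(\sqrt K\,2^b\right)^K .$$

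By Hadamard's inequality, $B$ bounds all $K\times K$ minors of $D$. Recovery uses the following form of incoherence.

**Assumption 2.1** *(Incoherence modulo $q$)* The matrix $\bar D_J$ is *$\gamma$-spread*: it has rank $K$, every nonzero vector in its column space has weight at least $\gamma N$, and every nonzero vector in its row space has weight at least $\gamma n$.

If $D=XY$ and the entries of the factors have independent uniform parities, Hoeffding's inequality gives Assumption 2.1 with $q=2$ and $\gamma=1/4$, except with probability $2^K(e^{-N/8}+e^{-n/8})$. The usual incoherence also implies it for most primes.

**Lemma 2.2** *Let $D_J$ have rank $K$, and let the orthogonal projections onto its real column and row spaces have diagonal entries at most $\mu K/N$ and $\mu K/n$. Then $\bar D_J$ is $1/(2\mu K^2)$-spread for all but at most $4\log_2B$ primes.*

*Proof* Nonzero vectors in the real column space have weight at least $N/(\mu K)$, so deleting fewer rows than this preserves the rank. Fix $K$ independent columns. We can greedily choose $m=\lceil N/(\mu K^2)\rceil$ disjoint sets of $K$ rows on which these columns have nonzero minors. Each minor has at most $\log_2B$ prime factors. Hence at most $2\log_2B$ primes divide more than half of the minors. For any other prime, $\bar D_J$ has rank $K$ and the nonzero vectors of its column space have weight at least $m/2$. The row space is treated in the same way. ∎

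## 3 Centralized Matrix Completion

### 3.1 Matrix Factorization Formulation

We first normalize the public matrix so that it carries no information other than the column space.

**Lemma 3.1** *Suppose that $\bar D_J$ has rank $K$. Let $C=\mathrm{col}(\bar D_J)$, and let $R$ be the lexicographically first set of $K$ independent rows of $\bar D_J$. There is a unique matrix $X^*$ with $\mathrm{col}(X^*)=\mathrm{col}(D)$ and $X^*_R=I$. Its entries have numerators and denominators bounded by $B$, and denominators prime to $q$. Moreover, $D=X^*Y^*$ for the integer matrix $Y^*=D_R$, and $C$, $R$ and $X^*$ are determined by $\mathrm{col}(D)$.*

*Proof* Choose $K$ columns $S\subseteq J$ with $\det D_{R,S}\not\equiv0 \pmod q$. Then $X^*=D_SD_{R,S}^{-1}$, and the bounds follow from Cramer's rule. Every integer vector $v\in\mathrm{col}(D)$ equals $X^*v_R$. Therefore $C$ is the reduction of $\mathrm{col}(D)\cap\mathbb Z^N$, and $C$ determines $R$. ∎

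We write $\bar X$ for the reduction of $X^*$, and $\bar y_j$ for that of the $j$th column $y_j^*$ of $Y^*$.

### 3.2 Uniqueness Modulo $q$

A subspace of $\mathbb F_q^N$ *fits* column $j$ if it contains a vector that agrees with $\bar d_j$ on $\omega_j$.

**Lemma 3.2** *Suppose that Assumption 2.1 holds, $\Omega$ is random, and*

$$p\min(N,n)\geqslant 12K\gamma^{-2}\ell. \tag{3.1}$$

*With probability at least $1-\delta/4$, the following hold.*

*(R1) $\bar X_{\omega_j}$ has rank $K$ for each of the $P$ columns.*

*(R2) $C$ is the only $K$-dimensional subspace that fits all columns in $J$.*

*(R3) If $\Delta\in\mathbb F_q^{N\times K}$ and $\Delta_{\omega_j}\bar y_j\in\mathrm{col}(\bar X_{\omega_j})$ for all $j\in J$, then $\Delta=\bar XG$ for some matrix $G$.*

*Proof* Property (R1) fails with probability at most $Pq^Ke^{-\gamma pN}\leqslant\delta/16$.

*Step 1: A common form of the other two failures.* If $C'\neq C$ violates (R2), choose $X'$ with columns in $C'$ so that $E=\bar X-X'$ has as few nonzero rows as possible. If $\Delta$ violates (R3), put $C'=C$ and choose $E=\Delta-\bar XG$ with as few nonzero rows as possible. In both cases $E$ has $s\geqslant1$ nonzero rows, subtracting a matrix with columns in $C'$ cannot reduce this number, and

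$$E\bar y_j\ \text{agrees on }\omega_j\text{ with a vector of }C',\quad\forall j\in J. \tag{3.2}$$

Fix a pair $(C',E)$ of either form. Let $w(y)$ be the distance from $Ey$ to $C'$. Given a basis $y_1,\cdots,y_K$, define $E'$ by letting $E'y_k$ be a vector of $C'$ nearest to $Ey_k$. Then $E-E'$ has at most $\sum_kw(y_k)$ nonzero rows, so $\sum_kw(y_k)\geqslant s$. Thus the vectors with $w(y)<s/K$ lie in a hyperplane. By Assumption 2.1, at least $\gamma n$ columns satisfy $w(\bar y_j)\geqslant s/K$. We test (3.2) on these columns, which are sampled independently.

*Step 2: The case $s>\gamma N/3$.* Each tested column passes with probability at most $q^Ke^{-p\gamma N/(3K)}\leqslant e^{-p\gamma N/(6K)}$. There are at most $q^{2NK}$ pairs. By (3.1), they contribute at most $q^{2NK}e^{-2\ell N}\leqslant\delta/16$.

*Step 3: The case $s\leqslant\gamma N/3$.* Now $(\bar X-E)y$ has weight at least $2\gamma N/3$ for all $y\ne0$. Hence $C'$ is $C$ or $\mathrm{col}(\bar X-E)$, and there are at most $2(Nq^K)^s$ pairs. For a tested column, $E\bar y_j$ has weight between $s/K$ and $s$, and distance at least $\gamma N/3$ from every nonzero vector of $C'$. With $x=ps/(2K)$, the column passes with probability at most

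$$e^{-2x}+q^Ke^{-p\gamma N/3}\leqslant e^{-x}.$$

Here we use $e^{-x}-e^{-2x}\geqslant e^{-p\gamma N/6}p/(4K)$ and $q^Ke^{-p\gamma N/6}\leqslant e^{-\ell}\leqslant p/(4K)$. These pairs contribute at most

$$2\sum_{s\geqslant1}(Nq^K)^se^{-\gamma nps/(2K)}\leqslant2\sum_{s\geqslant1}e^{-5\ell s}\leqslant\delta/16 .$$

Adding the three contributions proves the lemma. ∎

### 3.3 Computing the Last Digit

Lifting from a wrong subspace could disclose further digits, so we need a routine that never errs. Call a routine *sound* if, for every $D$ of rank at most $K$ and every $\Omega$, it reads only the observed entries of $\bar D_J$ and either stops or returns $C$, the latter only when $\bar D_J$ has rank $K$.

The *exhaustive routine* lists the $K$-dimensional subspaces that fit all columns in $J$, and stops unless there is exactly one. It is sound because every subspace containing $\mathrm{col}(\bar D_J)$ fits, and it succeeds under (R2). With more samples there is an efficient routine.

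**Lemma 3.3** *There are an absolute constant $c_0\geqslant12$ and a sound deterministic routine, with running time polynomial in $N$, $n$ and $q^K$, with the following property. If Assumption 2.1 holds, $\Omega$ is random, and*

$$p\min(N,n)\geqslant c_0Kq^{2K+2}\gamma^{-3}\ell, \tag{3.3}$$

*then it returns $C$ with probability at least $1-\delta/2$.*

*Proof* Restrict all matrices to $J$. Let $1_\Omega$ be the indicator matrix of the observations, and put $\lambda=\gamma^{3/2}/(8\sqrt Kq^K)$. Call a $\gamma$-spread matrix $\widetilde X\widetilde Y$ over $\mathbb F_q$ *certified* if it agrees with the observations and:

(a) $\|1_\Omega-p\mathbf 1\mathbf 1^{\mathrm T}\|\leqslant\lambda p\sqrt{Nn}$;

(b) each nonzero vector of its column space has weight at least $\gamma pN/2$ on every $\omega_j$, and each nonzero vector of its row space has weight at least $\gamma pn/2$ on the observed positions of every row.

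These conditions can be tested within the stated time. The routine returns only the column space of a certified matrix.

*Step 1: Alternating minimization contracts.* Let $\widetilde X\widetilde Y$ be certified, and let $X'$ differ from $\widetilde X$ in a set $\mathcal A$ of at most $\gamma N/8$ rows. For each $j$, take any $y'_j$ that minimizes the number of disagreements between $X'y'_j$ and the observations. Let $\mathcal B=\{j:y_j'\ne\widetilde y_j\}$. For $j\in\mathcal B$, the vector $\widetilde y_j$ gives at most $|\omega_j\cap\mathcal A|$ disagreements. By (b), $y'_j$ gives at least $\gamma pN/2-|\omega_j\cap\mathcal A|$. Hence $|\omega_j\cap\mathcal A|\geqslant\gamma pN/4$. Counting the observations in $\mathcal A\times\mathcal B$ with (a), we get

$$\gamma pN|\mathcal B|/4\leqslant p|\mathcal A||\mathcal B|+\lambda p\sqrt{Nn|\mathcal A||\mathcal B|}.$$

It follows that $|\mathcal B|/n\leqslant(8\lambda/\gamma)^2|\mathcal A|/N\leqslant|\mathcal A|/(4N)$. The same holds with rows and columns exchanged. So alternating minimization reaches $(\widetilde X,\widetilde Y)$ in $O(\log N)$ steps, however ties are broken.

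*Step 2: A certified matrix equals $\bar D_J$.* Let $\Gamma$ be the real $0/1$ matrix marking where the two differ. It has at most $q^{2K}$ distinct rows, so its nuclear norm is at most $q^K\|\Gamma\|_{\mathrm F}$. Since $\Gamma$ vanishes on $\Omega$, (a) gives $p\|\Gamma\|_{\mathrm F}^2\leqslant\lambda p\sqrt{Nn}\,q^K\|\Gamma\|_{\mathrm F}$. Thus there are at most $\gamma^3Nn/(64K)$ differences.

Fewer than $\gamma n$ columns have more than $\gamma N/(8K)$ differences. The others therefore include $K$ independent columns of $\widetilde X\widetilde Y$. After a change of basis, these form $\widetilde X$. The same columns of $\bar D_J$ form a matrix $X'$ that differs from $\widetilde X$ in at most $\gamma N/8$ rows. Hence $X'$ has rank $K$, and $\bar D_J=X'Y'$ for some $Y'$. This pair has no disagreements, so alternating minimization may stay at it. By Step 1, it equals $(\widetilde X,\widetilde Y)$. This proves soundness.

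*Step 3: A rough estimate.* We use the following consequence of the matrix Bernstein inequality [20]. If a real $N\times n$ matrix $Z$ has entries bounded by $z$ and $p\max(N,n)\geqslant\ell$, then, except with probability $e^{-\ell}$,

$$\|P_\Omega(Z)-pZ\|\leqslant c_1z\sqrt{p\ell\max(N,n)},$$

where $P_\Omega$ sets the unobserved entries to zero and $c_1$ is absolute. Apply this to the all-one matrix, and to the matrix $Z$ with entries in $\{0,\cdots,q-1\}$ that represents $\bar D_J$. By Chernoff's bound, (b) fails for $\bar D_J$ with probability at most $(N+n)q^Ke^{-\gamma p\min(N,n)/8}$. For large $c_0$, both norm bounds hold and $\bar D_J$ is certified with probability at least $1-\delta/2$.

The real rank of $Z$ is at most $q^K$. So the best approximation $\widehat Z$ of $p^{-1}P_\Omega(Z)$ of rank at most $q^K$ satisfies

$$\|\widehat Z-Z\|_{\mathrm F}^2\leqslant8c_1^2q^{K+2}\ell\max(N,n)/p .$$

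Rounding $\widehat Z$, which need only be computed to inverse polynomial accuracy, gives a matrix $G$ over $\mathbb F_q$. For large $c_0$, it has fewer than $\gamma^2Nn/(48Kq^K)$ wrong entries.

*Step 4: A starting point.* Put $\theta=\gamma/(24K)$ and $\tau=\gamma n/(2q^K)$. Call a column of $G$ good if it has at most $\theta N$ errors. Fewer than $\tau$ columns are not good. Keep the columns of $G$ that have at least $\tau$ columns within distance $2\theta N$. Each kept column is this close to a good one, so it is within $3\theta N$ of a unique vector of $C$. These vectors span $C$. Indeed, a good column is kept if at least $\tau$ good columns share its true value, and this covers all but fewer than $\tau+q^K\tau\leqslant\gamma n$ columns.

Scan the kept columns, and select one whenever its distance from the span of those already selected exceeds $\gamma N/2$. Since $3\theta(K+1)\leqslant\gamma/4$, a column is selected exactly when its vector of $C$ is independent of the earlier ones. We obtain $K$ columns that differ from a basis of $C$ in at most $3K\theta N=\gamma N/8$ rows. Alternating minimization from this start finds $\bar D_J$ by Step 1. ∎

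## 4 Decentralized Matrix Completion

### 4.1 Lifting the Public Matrix

Suppose that all agents hold an integer matrix $X^k\equiv X^*\pmod{q^k}$ with $X^k_R=I$, where $k\geqslant1$. Its missing next digit is

$$\Delta^k=q^{-k}(X^*-X^k)\bmod q,\qquad\Delta^k_R=0 .$$

For a column $j$ such that $\bar X_{\omega_j}$ has rank $K$, let $\rho_j\subseteq\omega_j$ be the first set of $K$ rows on which $\bar X$ is invertible. As in LMaFit [24], the owner fits a private factor and forms a residual:

$$y_j^k=\left(X^k_{\rho_j}\right)^{-1}(d_j)_{\rho_j},\qquad r_j^k=q^{-k}\left((d_j)_{\omega_j}-X^k_{\omega_j}y_j^k\right)\bmod q. \tag{4.1}$$

On the space $\{\Delta\in\mathbb F_q^{N\times K}:\Delta_R=0\}$, define the linear map

$$\Phi_j(\Delta)=\Delta_{\omega_j}\bar y_j-\bar X_{\omega_j}\bar X_{\rho_j}^{-1}\Delta_{\rho_j}\bar y_j .$$

Since $\bar y_j=\bar X_{\rho_j}^{-1}(\bar d_j)_{\rho_j}$, this map is computed from last digits alone. The next lemma is the key to privacy. Although (4.1) uses all digits of the column, every digit of $y_j^*$ except the last one cancels.

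**Lemma 4.1** *The residual is well defined and $r_j^k=\Phi_j(\Delta^k)$. Under (R1) and (R3), the map $\Phi=(\Phi_j)_{j\in J}$ is injective.*

*Proof* Omit the index $j$ and write $X^*=X^k+q^kE$, so that $\bar E=\Delta^k$. Then $d=X^ky^*+q^kEy^*$ and $y^k=y^*+q^k(X^k_\rho)^{-1}E_\rho y^*$. Hence

$$d_\omega-X^k_\omega y^k=q^k\left(E_\omega y^*-X^k_\omega(X^k_\rho)^{-1}E_\rho y^*\right).$$

All denominators here are prime to $q$. Dividing by $q^k$ and reducing proves the identity. If $\Phi(\Delta)=0$, then (R3) gives $\Delta=\bar XG$, and $G=\Delta_R=0$. ∎

### 4.2 Decentralized Algorithm

Let $k_*$ be the least integer with $q^{k_*}>2B^2$. A fraction with numerator and denominator bounded by $B$, and denominator prime to $q$, is determined by its residue modulo $q^{k_*}$. The extended Euclidean algorithm finds it in polynomial time; this is *rational reconstruction* [7,21].

> **Algorithm 1: D-Lift**
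>
> **Step 1: Initialization.** The owners publish the positions and residues modulo $q$ of the observed entries in $J$. Every agent runs a sound routine and obtains $\bar X$. All stop if the routine stops, if some $\rho_j$ with $j\in J$ does not exist, or if $\Phi$ is not injective. Otherwise they select the first $K(N-K)$ independent coordinates of $\Phi$, and let $X^1$ represent $\bar X$ with entries in $\{0,\cdots,q-1\}$.
>
> **Step 2: Update of $X$.** For $k=1,\cdots,k_*-1$, the owners compute (4.1) and publish the selected coordinates. Every agent solves for $\Delta^k$ and sets $X^{k+1}=X^k+q^k\Delta^k$, with digits in $\{0,\cdots,q-1\}$.
>
> **Step 3: Completion.** Every agent recovers $X^*$ by rational reconstruction. For each of its columns, it solves $X^*_{\omega_j}y=(d_j)_{\omega_j}$ and outputs $X^*y$.

An iteration publishes $K(N-K)$ symbols in the whole network. Step 2 thus publishes $O(NK^2(b+\log K))$ bits in total, which is the order of the worst-case length of $X^*$ given by Lemma 3.1.

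## 5 Privacy Preservation

### 5.1 Malicious Agents

**Assumption 5.1** *(The malicious agents)* The malicious agents follow the algorithm and pool their *view*, which consists of their observations, their random choices and the messages on their links. Their computing power is unlimited.

For D-Lift we give them the whole *transcript* $T$, that is, all messages on all links. The variant below needs the links between honest agents to be unobserved.

### 5.2 Preliminaries

In a *span query*, each agent holds a subspace $S_i\subseteq\mathbb F_q^m$, and the network computes $\sum_iS_i$ as follows [6,10]. Agent $i$ draws a matrix $W_i$ with $m+\kappa$ independent uniform columns from $S_i$. On each edge, one endpoint draws a uniform matrix of the same size and sends it to the other. The sender adds this pad to its matrix, and the receiver subtracts it. All agents publish the results. The answer is the column space of their sum.

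**Lemma 5.2** *The answer is $\sum_iS_i$ except with probability $q^{-\kappa}$. If $H\subseteq\mathcal V$ induces a connected subgraph, the law of the view of $\mathcal V\setminus H$ depends on $(S_i)_{i\in H}$ only through $\sum_{i\in H}S_i$.*

*Proof* A sum of independent uniform vectors from subspaces is uniform on the sum of the subspaces. A union bound over its at most $q^m$ hyperplanes gives the first claim. Next, condition on all $W_i$ and on the pads outside a spanning tree of $H$. The matrices published by $H$ are then uniform subject to their sum. This sum is $\sum_{i\in H}W_i$ plus pads known outside $H$, and the columns of $\sum_{i\in H}W_i$ are independent and uniform on $\sum_{i\in H}S_i$. ∎

The algorithm *masked D-Lift* uses all $P$ columns and communicates only through span queries. We choose $\kappa$ so that all answers are correct with probability at least $1-\delta$. A query with $m=1$ computes a logical OR. The subspace $C$ is found in one of two ways.

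*Exhaustive start.* For each $K$-dimensional subspace, ask whether it fails to fit some column.

*Pairing start.* For each pair of rows, ask whether some column observes both and has different residues in them. The answers group the rows into classes. Call a class heavy if it has at least $\gamma N/q^K$ rows, and call a column full if it observes a row of every heavy class. Then make one query for each row $a$. In it, every full column that observes $a$ contributes the vector of its residues on the heavy classes and on $a$.

After the start, each digit takes one query. A coordinate of the equation $\Phi_j(\Delta)=r_j^k$ is a pair $(\alpha,\beta)$ consisting of a linear form and a value. Each agent submits the span of its pairs, and everyone solves the resulting system. Step 3 is unchanged. The agents stop if some step cannot be carried out.

### 5.3 Main Results

**Theorem 5.3** *Run D-Lift on any connected network.*

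1. *For every integer matrix $D$ of rank at most $K$ and every $\Omega$, the transcript is determined by $\mathrm{col}(D)$ and by the positions and residues modulo $q$ of the observed entries in $J$.*
2. *Suppose that Assumption 2.1 holds and $\Omega$ is random. Under (3.3), with the routine of Lemma 3.3, all agents recover their matrices exactly with probability at least $1-\delta$, in time polynomial in $N$, $P$ and $b$. With the exhaustive routine, (3.1) suffices for recovery; the communication is the same, but the local computation is exponential.*

*Proof Part I: Privacy.* The messages of Step 1, and the decision to stop, depend only on the stated positions and residues. Suppose that the algorithm continues. By soundness, $\bar D_J$ has rank $K$ and $X^1\equiv X^*\pmod q$. The selected coordinates of $\Phi$ form an invertible map. By Lemma 4.1 and induction, $X^k\equiv X^*\pmod{q^k}$ for all $k$, and the messages at time $k$ are the selected coordinates of $\Phi(\Delta^k)$. The map $\Phi$ and the selection are determined by Step 1. The matrices $\Delta^k$ are the digits of $X^*$, which is determined by $\mathrm{col}(D)$ by Lemma 3.1. Step 3 sends nothing.

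*Part II: Recovery.* Condition (3.3) implies (3.1). By Lemmas 3.2 and 3.3, with probability at least $1-\delta$, the routine returns $C$ and (R1)–(R3) hold. Then $\Phi$ is injective, so the algorithm does not stop. Rational reconstruction returns $X^*$. By (R1), the system in Step 3 has the unique solution $y^*_j$. There are $O(K(b+\log K))$ iterations on numbers of polynomial length, and (3.3) implies $q^K\leqslant N$. This gives the running time. ∎

Part 1 is an identity between transcripts, so no use of low rank or of other structure can extract more from them.

**Corollary 5.4** *Let $D=XY$ with $X\in\mathbb Z^{N\times K}$ and $Y\in\mathbb Z^{K\times P}$, and fix the public parameters.*

1. *For every real $K\times P$ matrix $Y^\sharp$, there is an integer matrix $Y'$, entrywise within $q/2$ of $Y^\sharp$, such that $XY'$ produces the same transcript as $XY$.*
2. *For every joint law of $(X,Y,\Omega)$, the mutual information $I(Y;T\mid X,\Omega)$ is at most $nK\log_2q$ bits.*
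3. *If $\lfloor Y/q\rfloor$ is independent of $(X,\bar Y,\Omega)$, then it is independent of $(X,T)$.*

*Proof* If the algorithm passes Step 1, then $\mathrm{col}(D)=\mathrm{col}(X)$. Hence $T$ is always a function of $(X,Y_J\bmod q,\Omega)$. All three claims follow, the first by choosing $Y'\equiv Y\pmod q$. ∎

The last digit matters little for data of high precision. For small entries, such as ratings from 1 to 5, it is a substantial disclosure. The next theorem removes it and also hides the observed positions.

**Theorem 5.5** *Let $\Omega$ be random. Fix a set $H$ of agents that induces a connected subgraph, and suppose that its $n$ columns satisfy Assumption 2.1 and (3.1). Run masked D-Lift, which does not know $H$, with the exhaustive start. With probability at least $1-\delta$ over $\Omega$, both of the following hold.*

1. *All agents recover their matrices exactly with probability at least $1-\delta$.*
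2. *The view of $\mathcal V\setminus H$ is within total variation distance $\delta$ of a law determined by $\mathrm{col}(D)$ and the observations of $\mathcal V\setminus H$.*

*If also $np^2\geqslant2\ell/\gamma$ and $Np\geqslant q^K\ell/\gamma$, the same holds with the pairing start, and time and communication are polynomial.*

*Proof* Call a query *saturated* if $\sum_{i\in H}S_i=\sum_{i\in\mathcal V}S_i$ and this subspace is a prescribed function of $\mathrm{col}(D)$. We show that every query is saturated as long as the earlier answers are correct. By Lemma 3.2, applied to the columns of $H$, we may assume (R1)–(R3).

*Step 1: The exhaustive start.* The subspace $C$ fits all columns. By (R2), every other candidate fails on a column of $H$. So these queries are saturated and identify $C$.

*Step 2: The pairing start.* Equal rows of $\bar X$ never have different residues. Distinct rows have different residues in at least $\gamma n$ columns of $H$. Consider three events: some pair of distinct rows is not separated by $H$; some column of $H$ is not full; for some row, the vectors $\bar y_j$ of the columns of $H$ that observe it do not span $\mathbb F_q^K$. Their probabilities are at most

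$$N^2e^{-\gamma np^2},\qquad nq^Ke^{-p\gamma N/q^K},\qquad Nq^Ke^{-\gamma np},$$

and each bound is at most $\delta/16$.

Outside these events, the pair queries are saturated and give the classes of equal rows of $\bar X$. The query for row $a$ is saturated too, and its answer is the projection of $C$ onto the heavy classes and $a$. There are at most $q^K$ classes, so fewer than $\gamma N$ rows lie outside the heavy ones. Hence a vector of $C$ is determined by its values on the heavy classes, and the answers determine $C$.

*Step 3: The digits.* By Lemma 4.1, every submitted pair satisfies $\beta=\alpha(\Delta^k)$, and the forms $\alpha$ submitted by $H$ span the dual space. Both sums therefore equal the space of all pairs $(\alpha,\alpha(\Delta^k))$. This space determines $\Delta^k$ and is determined by $\mathrm{col}(D)$. Recovery follows as in Theorem 5.3.

*Step 4: Simulation.* Run the agents outside $H$ on their own observations. Let one agent of $H$ submit the prescribed subspace in each query, and let the others submit zero. This needs only $\mathrm{col}(D)$. By Lemma 5.2, the real and simulated views can be coupled to agree until an answer is wrong, which has probability at most $\delta$. ∎

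**Remark 5.6** The condition in [16] compares the neighborhoods of the interested and the malicious agents. Theorem 5.5 suggests a different design rule: after the malicious agents are deleted, every remaining component should hold enough data to determine the column space by itself.

## 6 Limits of Privacy Preservation

In this section, an algorithm is any synchronous protocol with finite messages and with private and public randomness. The agents share no secrets in advance, and $\Omega$ may be known to all.

### 6.1 Lower Bound on Disclosure

Let $D=XY$, where all entries of $X$ and $Y$ are independent and uniform on $\{0,1\}$. For fixed $\Omega$, define the leakage of a group $H$ by

$$\Lambda(H)=I\left(Y_H;\ \text{view of }\mathcal V\setminus H\ \middle|\ X,Y_{\mathcal V\setminus H}\right).$$

**Theorem 6.1** *Fix $\Omega$ and a partition of the agents into groups $\mathcal V_0,\cdots,\mathcal V_m$. Suppose that $\mathcal V_0$ has observations in at most $N/2$ rows, each column has at most $u$ observations, and each group observes each row at most $s$ times. Suppose that a terminating algorithm lets $\mathcal V_0$ complete a specified column of its own with probability at least $9/10$. Let $T$ consist of the messages between distinct groups and the public randomness. Then*

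$$\min\left\{I(Y;T\mid X),\ \sum_{g=1}^m\Lambda(\mathcal V_g)\right\}\geqslant\frac{N}{400\cdot4^su}.$$

*Proof* We work in nats, which implies the bound in bits. Write $Y_g$ for the private matrix of $\mathcal V_g$. The probability of a value of $T$, given the data, is a product with one factor for each group, and this factor depends only on the group's observations. Hence the $Y_g$, which are independent, remain independent given $(X,T)$. Also, $T$ is part of the view of every $\mathcal V\setminus\mathcal V_g$. So both quantities in the theorem are at least $\sum_{g\geqslant1}I(Y_g;T\mid X)$, and we bound this sum.

Fix a row $a$ not observed by $\mathcal V_0$. Let $\xi_{ag}$ list the bits $y_{1j}$ of those columns of $\mathcal V_g$ that observe $a$.

*Step 1: Setting these bits to zero.* Let $\pi_x$ be the law of $T$ given $X=x$. Let $\pi_x^0$ be its law given also that all $\xi_{ag}$ vanish. By conditional independence, the density of $\pi_x^0$ with respect to $\pi_x$ is $\prod_g(1+e_g)$, where

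$$1+e_g=\Pr(\xi_{ag}=0\mid T,X=x)\big/\Pr(\xi_{ag}=0).$$

Every partial product is also a density. So under $\pi_x$, the $e_g$ have mean zero and are pairwise orthogonal. Pinsker's inequality gives

$$v(x):=\sum_g\mathbb E\,e_g^2\leqslant\frac{4^s}2\sum_gI(\xi_{ag};T\mid X=x). \tag{6.1}$$

We have $1-\prod_g(1+e_g)\leqslant|\sum_ge_g|+4\sum_ge_g^2$. This is trivial if $\sum_ge_g^2\geqslant1/4$, and otherwise follows from $\ln(1+z)\geqslant z-z^2$ for $|z|\leqslant1/2$. Taking the expectation of the positive part,

$$\mathrm{TV}(\pi_x,\pi_x^0)\leqslant\min\left\{1,\sqrt{v(x)}+4v(x)\right\}\leqslant3\sqrt{v(x)} .$$

Let $x'$ be $x$ with the entry $(a,1)$ flipped. When all $\xi_{ag}$ vanish, the flip changes no observation. Thus $\pi_x^0=\pi_{x'}^0$, and

$$\mathbb E\,\mathrm{TV}(\pi_X,\pi_{X'})\leqslant6\sqrt{\mathbb E\,v(X)}. \tag{6.2}$$

*Step 2: The flip must be detected.* Since $\mathcal V_0$ does not observe row $a$, the joint law of $Y_0$ and its output, given $T$, is the same under $x$ and $x'$. Let $j$ be the specified column, and let $\mathcal O_x$ be the event that the output is $xy_j$. The events $\mathcal O_x$ and $\mathcal O_{x'}$ exclude each other when $y_{1j}=1$. Hence $\Pr_x(\mathcal O_x)+\Pr_x(\mathcal O_{x'})\leqslant3/2$, and

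$$\mathrm{TV}(\pi_x,\pi_{x'})\geqslant{\Pr}_{x'}(\mathcal O_{x'})-{\Pr}_x(\mathcal O_{x'})\geqslant{\Pr}_{x'}(\mathcal O_{x'})+{\Pr}_x(\mathcal O_x)-3/2 .$$

The right side has mean at least $3/10$. With (6.1) and (6.2), this gives $\sum_gI(\xi_{ag};T\mid X)\geqslant1/(200\cdot4^s)$.

*Step 3: Summing over rows.* Order the bits $y_{1j}$ of $\mathcal V_g$. By the chain rule and their independence, $I(\xi_{ag};T\mid X)$ is at most the sum, over the bits in $\xi_{ag}$, of

$$I(y_{1j};T\mid X,\ \text{all earlier bits of }\mathcal V_g).$$

Each bit occurs for at most $u$ rows. Hence $\sum_aI(\xi_{ag};T\mid X)\leqslant u\,I(Y_g;T\mid X)$. There are at least $N/2$ rows $a$, and the theorem follows. ∎

**Corollary 6.2** *Let $\Omega$ be random, with $3\ln(4P)/N\leqslant p\leqslant1/4$. Suppose that some agent owns a single column and completes it with probability at least $0.99$.*

1. *If every agent owns one column, then $I(Y;T\mid X,\Omega)\geqslant1/(8000p)$ for the whole transcript $T$.*
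2. *If the other agents are partitioned into groups of at most $n$ columns, each with expected leakage at most $\eta\leqslant(26NP)^{-6}$, then $n\geqslant\log_2(1/\eta)/(24p)$.*

*Proof* Let $\mathcal V_0$ be that agent. By Markov's inequality, its success probability given $\Omega$ is at least $9/10$ with probability at least $9/10$. By Chernoff's bounds, each of $u\leqslant2pN$ and $s\leqslant6np+\log_2(4NP)$ holds with probability at least $3/4$. So Theorem 6.1 applies with these values with probability at least $2/5$. In Part 1 we take $s=1$. In Part 2 there are at most $P$ groups, and we obtain

$$\eta\geqslant\frac{2^{-12np}}{16000N^2P^3}\geqslant2^{-12np}\eta^{1/2}.$$

Taking logarithms completes the proof. ∎

We now compare these bounds with Sect. 5, for fixed $K$, $q=2$ and $\gamma=1/4$. Under (3.1), Assumption 2.1 fails in this model with probability at most $\delta$.

If $p\min(N,P)$ is at least a large multiple of $\log(NP)$, D-Lift can use $n=O(p^{-1}\log(NP))$ columns. By Corollary 5.4, it discloses $O(p^{-1}\log(NP))$ bits. This matches Part 1 up to the logarithm.

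For Part 2, apply Theorem 5.5 with $\delta=\eta^2$. The view can be coupled with one that is conditionally independent of $Y_H$, so that the two differ with probability at most $3\delta$. Conditioning on whether they differ bounds the expected leakage by $h(3\delta)+3\delta Kn\leqslant\eta$, where $h$ is the binary entropy. Hence, if $pN$ is at least a large multiple of $\log(1/\eta)$, connected groups of $O(p^{-1}\log(1/\eta))$ columns are protected. Part 2 shows that no algorithm protects all groups of a partition below this order.

### 6.2 Real-Valued Factors

Finally, we show that Part 3 of Corollary 5.4 has no counterpart for continuous factors.

**Proposition 6.3** *Let $K\geqslant2$, fix $\Omega$, and let each agent own one column of $XY$. Let all entries of the factors be independent, standard normal in $X$ and uniform on $[0,1)$ in $Y$. If $(X,T)$ is independent of the two leading binary digits $\lfloor4Y\rfloor$, then the messages are useless: given the observations of column $j$, the transcript is independent of $(X,y_j)$.*

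*Proof* Write $T$ as a sequence of bits in which the earlier bits determine the sender of the next one. The probability of a prefix $t$, given the data, is $\prod_jf^t_j(X_{\omega_j}y_j)$ with $0\leqslant f_j^t\leqslant1$. The leading digits of $y_j$ specify a cube $Q$ of side $1/4$. Let $F^t_{j,Q}(X)$ be the average of $f^t_j(X_{\omega_j}y)$ over $y\in Q$. We claim that, for every prefix of positive probability, $F^t_{j,Q}$ is almost everywhere a constant that does not depend on $Q$.

The claim holds for the empty prefix. Extend a prefix by a bit of agent $j$. Only the $j$th factor changes, and the other averages are positive constants. By the assumed independence, the new average is one function $F$ for all cubes $Q$.

For fixed $y$, the function $X\mapsto f(X_{\omega_j}y)$ is invariant under translation by any $E$ with $Ey=0$. Its Fourier transform, as a tempered distribution, is thus supported on $\{\zeta y^{\mathrm T}:\zeta\in\mathbb R^N\}$. Take a cube with $y_1\geqslant3/4$ and $y_2\leqslant1/4$, and another with these two coordinates exchanged. For each of them, the transform of $F$ is supported on the closed cone of matrices $\zeta y^{\mathrm T}$ with $y$ in the closed cube. The two cones meet only at zero. So $F$ is a polynomial and, being bounded, a constant. This proves the claim.

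It follows that $\Pr(t\mid X,y_j)$ is a constant multiple of $f^t_j(X_{\omega_j}y_j)$, which depends only on the observations of column $j$. ∎

## 7 Conclusion

In this paper, we show that an exactly low-rank integer matrix that is incoherent modulo $q$ can be completed on any connected network, while passive observers learn only its column space, the observed positions and their last digits. A connected honest group with enough data can hide the positions and last digits as well. For random binary factors of fixed rank, lower bounds for all algorithms nearly match both guarantees.

The algorithms do not tolerate noise in the entries, and Proposition 6.3 shows that real-valued data require a weaker goal when all links are observed. Two questions remain open. One is whether the threshold of order $p^{-1}\log(NP)$ in Theorem 5.5 can be reached at polynomial cost. The other is whether a comparable privacy guarantee is possible in polynomial time without the exponential dependence on $K$ in (3.3).
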